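# WHAT RANDOM INSTANCES ALLOW: OPTIMAL SCHEDULE RATES FOR DATASET AGGREGATION ON LARGE GARNET MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aggregating imitation data over mixtures of a fixed learner and an expert is a quadrature rule for the path-average occupancy. The known guarantee for Gauss–Legendre schedules degrades with the horizon, yet measured convergence on random Garnet MDPs is very fast. We determine the best rate that any schedule can attain on large Garnets, including schedules chosen after seeing the MDP. We assume fixed branching, a uniform initial distribution, and policies drawn independently across states and of the dynamics. The number of states tends to infinity before the number $n$ of nodes. For discounted occupancies, and for stationary occupancies with branching at least two, the optimal total-variation error is $\varrho_*^{-2n+o(n)}$, where $\varrho_*$ is computed from a conformal map of an explicit planar domain. Gauss–Legendre attains this exponent if and only if the domain is a Bernstein ellipse. Under a fourth-moment condition, the error of every schedule is within constant factors of its worst-case error on a Hardy space. For deterministic dynamics and deterministic policies that always disagree, geometric convergence is lost as the discount tends to one. The optimal error is then $\exp(-\pi\sqrt n+O(\log n))$, while Gauss–Legendre has error at least $cn^{-2}$.

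## 1 INTRODUCTION

DAgger gathers expert labels along rollouts that mix expert and learner actions (Ross et al., 2011). *Where to Query* (Anonymous, 2027) observes that, with the learner frozen, the mixing coefficients and aggregation weights form a quadrature rule. Its Corollary 6 guarantees that Gauss–Legendre converges with a factor $(1+1/(2\kappa\varepsilon_\pi))^{-2}$ per node, where $\kappa$ is an effective horizon and $\varepsilon_\pi$ measures policy disagreement. At discount $0.99$ and full disagreement, this factor is about $0.99$. On the random Garnet Markov decision processes (MDPs) of that paper's experiments, the reported median factor is $0.005$. We ask what governs the rate on random instances, and how much a better schedule could gain.

A worst-case construction cannot answer this question, because it chooses the MDP to defeat the schedule. Here the MDP is drawn first and the schedule may adapt to it. A lower bound must therefore exclude cancellation among the occupancies at every possible set of nodes, down to an exponentially small scale. A variance calculation is not enough, since total variation is an $L^1$ quantity and its exponent can differ from the $L^2$ exponent.

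We work in the limit of many states with fixed branching, where the occupancy of a typical state becomes a random analytic function of the mixing coefficient. Our main result shows that integrating this one random function is as hard as integrating *all* bounded analytic functions on its convergence domain, up to an arbitrarily small dilation of the domain.

**Contributions.** All results concern the model of Section 3 as the number of states tends to infinity. When the discount is below one or the branching is at least two, we prove the equivalence above (Theorem 2). It yields the exact exponents of the optimal schedule and of Gauss–Legendre (Theorem 3). Under a fourth-moment condition, we determine the error of each schedule up to constants (Theorem 4). For deterministic dynamics with deterministic, everywhere-disagreeing policies, we find the optimal long-horizon error up to polynomial factors (Theorem 5).

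## 2 Related Work

**Schedules and finite mixtures.** The coverage target and its quadrature formulation are due to Anonymous (2027). That work gives upper bounds for classical rules and leading terms for three low-order rules, but no lower bound over all schedules. Ma et al. (2024) prove lower bounds for approximating Gaussian location mixtures by finite ones. In our problem the component distributions are themselves random.

**Sparse random chains and branching martingales.** Tree limits are known for PageRank (Chen et al., 2017; Garavaglia et al., 2020) and for stationary distributions of random digraphs (Bordenave et al., 2018). Proposition 1 adapts these ideas to a whole path of chains. Its stationary case uses the mixing theorem and the annealed-walk method of Bordenave et al. (2019). The domain in (3) is the analogue of the convergence region of Biggins (1992), and our upper bound follows his $L^p$ argument. Iksanov et al. (2020) describe the fluctuations of such martingales at a given complex parameter. We need a different estimate: an $L^1$ lower bound that is uniform over linear combinations of parameter values.

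**Optimal quadrature.** Bakhvalov (1967) found optimal rates for bounded analytic functions by mapping their domain to an ellipse; see also Hale & Trefethen (2008). Root-exponential rates in Hardy spaces are due to Newman (1979) and Andersson (1980). Mean-square integration error is classically a worst-case error in a reproducing-kernel space (Ritter, 2000). We use these ideas and include the short arguments we need. What is new is the two-sided reduction from total-variation coverage on random MDPs to these problems.

## 3 Coverage on a Random Instance

Fix the number of actions $A\ge2$ and the branching $b\ge1$. A Garnet on $d$ states (Archibald et al., 1995) gives each state–action pair, independently, $b$ distinct uniform successors with Dirichlet$(1,\dots,1)$ probabilities. The policy pairs $(\hat\pi_0(\cdot\mid s),\pi^\star(\cdot\mid s))$ are i.i.d. across states and independent of the transitions. Their law does not depend on $d$, and the two policies differ with positive probability. We call the policies *opposed* if they are deterministic and disagree in every state.

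Let $\pi_z=(1-z)\hat\pi_0+z\pi^\star$, with transition matrix $P_z$. With $\mu_0$ uniform, put $\mu_{\alpha,t}=(P_\alpha^\top)^t\mu_0$ and $\rho_\alpha=(1-\gamma)\sum_t\gamma^t\mu_{\alpha,t}$ for $\gamma\in(0,1)$. At $\gamma=1$ we take the limit $\gamma\uparrow1$, which is the stationary distribution whenever that is unique.

A *schedule* is a probability measure $\nu$ on $[0,1]$, and an $n$-node schedule is supported on at most $n$ points. With $\lambda$ uniform on $[0,1]$ and $\sigma:=\nu-\lambda$, the coverage error is
$$\mathcal E^{(d)}_\gamma(\nu):=\tfrac12\Big\|\int\rho_\alpha\,\sigma(d\alpha)\Big\|_1 .$$

Each state has $Ab$ outgoing *slots*. A slot with action $a$ and transition probability $D$ carries the *mark* $\tau(z):=\pi_z(a\mid s)D$, an affine function of $z\in\mathbb C$. Let $\Lambda$ be the expected counting measure of the marks at one state. It has mass $Ab$ and satisfies $\int\tau(z)\,d\Lambda=1$. Its moments are
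$$m_p(z):=\int|\tau(z)|^p\,d\Lambda=\frac{\Gamma(p+1)\Gamma(b+1)}{\Gamma(b+p)}\;\mathbb E\sum_a|\pi_z(a\mid s)|^p. \tag{1}$$

Consider the random tree in which the marks of each vertex's children form an independent Poisson process of intensity $\Lambda$. Let $Z_t(z)$ be the sum, over vertices of depth $t$, of the product of the values $\tau(z)$ along the path from the root. Define
$$X_T:=\sum_{t=1}^T\gamma^t\int(Z_t-Z_{t-1})\,d\sigma,\qquad \mathcal E_\gamma(\nu):=\tfrac12\lim_{T\to\infty}\mathbb E|X_T|. \tag{2}$$
The limit is increasing because $X_T$ is a martingale. We write **(R)** for the condition that $\gamma<1$ or $b\ge2$.

**Proposition 1 (Deterministic limit).** *Under (R), $\sup_\nu|\mathcal E^{(d)}_\gamma(\nu)-\mathcal E_\gamma(\nu)|\to0$ in probability as $d\to\infty$. For $\gamma=b=1$ and opposed policies, the same holds over schedules supported in any fixed compact subinterval of $(0,1)$.*

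Let $\mathcal E^*_\gamma(n)$ be the infimum of $\mathcal E_\gamma$ over $n$-node schedules. Under (R), it is also the limit of the best error attainable with full knowledge of the realised MDP, since the convergence is uniform.

## 4 What Any Schedule Can Achieve

### 4.1 Reduction to analytic integration

Define
$$N(z):=\min_{1\le p\le2}m_p(z)^{1/p},\qquad \Omega:=\{z\in\mathbb C:\gamma N(z)<1\}. \tag{3}$$
Under (R), $\Omega$ is a bounded domain containing $[0,1]$. It is symmetric about the real axis and star-shaped about $1/2$ (Appendix A.3). Let $\Omega^r$ be its dilation by a factor $r$ about $1/2$. For a domain $G\supset[0,1]$, put
$$e(\nu;G):=\sup\Big\{\Big|\int g\,d\sigma\Big|:\ g\text{ holomorphic on }G,\ |g|\le1\Big\}.$$

**Theorem 2 (Coverage is analytic integration).** *Assume (R), and let $r<1<r'$ with $[0,1]\subset\Omega^r$. There are $c,C>0$, depending only on the model, $\gamma$, $r$ and $r'$, such that every schedule satisfies*
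$$c\,e(\nu;\Omega^{r'})\le\mathcal E_\gamma(\nu)\le C\,e(\nu;\Omega^r).$$

The lower bound is the main step. For each $w\notin\overline\Omega$, we construct statistics of the tree that recover the quadrature error of $1/(w-\alpha)$. Cauchy's formula then recovers the error of every analytic function.

### 4.2 Optimal exponents

A Riemann map sends $\Omega$ to the unit disc and $[0,1]$ to $[-\sqrt k,\sqrt k]$ for a unique $k\in(0,1)$. With $K$ the complete elliptic integral of the first kind as a function of its modulus, set
$$\varrho_*:=\exp\Big(\frac{\pi K(\sqrt{1-k^2})}{4K(k)}\Big). \tag{4}$$
Let $\mathcal B_\varrho:=\{z:|z|+|1-z|<(\varrho+\varrho^{-1})/2\}$ be the shifted Bernstein ellipse. Let $\varrho_{\rm GL}$ be the largest $\varrho>1$ with $\mathcal B_\varrho\subseteq\Omega$.

**Theorem 3 (Exact exponents).** *Under (R),*
$$\lim_{n\to\infty}\mathcal E^*_\gamma(n)^{1/n}=\varrho_*^{-2},\qquad \lim_{n\to\infty}\mathcal E_\gamma(\nu_n^{\rm GL})^{1/n}=\varrho_{\rm GL}^{-2}.$$
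*Moreover $\varrho_*\ge\varrho_{\rm GL}$, with equality if and only if $\Omega=\mathcal B_{\varrho_{\rm GL}}$.*

The optimal exponent is attained by a Gauss rule in a conformal coordinate, which depends only on the law of the instance. The domain shrinks as $\gamma$ grows, but for $b\ge2$ it still contains $[0,1]$ at $\gamma=1$. Both factors then stay below one uniformly in the horizon.

### 4.3 The error of an individual schedule

Write
$$q(\alpha,\beta):=\int\tau(\alpha)\tau(\beta)\,d\Lambda=q_0+q_1(\alpha-z_0)(\beta-z_0),$$
with $q_1>0$ and $z_0$ real, and let $H_\gamma(\nu)^2:=\sum_{t\ge1}\gamma^{2t}\iint q^t\,d\sigma\,d\sigma$. Under (R), summing the series gives
$$H_\gamma(\nu)^2=\frac1{1-\gamma^2q_0}\iint\frac{\sigma(d\alpha)\,\sigma(d\beta)}{1-(\alpha-z_0)(\beta-z_0)/R^2},\qquad R^2:=\frac{\gamma^{-2}-q_0}{q_1}.$$
The integrand is the Szegő kernel. The double integral is therefore the squared worst-case error of $\nu$ on the unit ball of the Hardy space $H^2$ of the disc $|z-z_0|<R$.

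Let $\theta$ be the least constant such that $\int\xi^4d\Lambda\le\theta(\int\xi^2d\Lambda)^2$ for every real linear combination $\xi$ of $\tau(0)$ and $\tau(1)$. As in (1),
$$\theta=\frac{6(b+1)}{(b+2)(b+3)}\,\theta_\pi,$$
where $\theta_\pi<\infty$ depends only on the policy law. For opposed policies, $\theta_\pi=1$.

**Theorem 4 (Hardy-norm formula).** *There is a universal $c>0$ such that, for every schedule and all $\gamma,r\in(0,1]$ with $\theta r^2<1$,*
$$c\sqrt{1-\theta r^2}\;H_{r\gamma}(\nu)\le\mathcal E_\gamma(\nu)\le\tfrac12H_\gamma(\nu).$$
*If $\theta<1$, then $\mathcal E_\gamma(\nu)\asymp H_\gamma(\nu)$ with constants depending only on $\theta$. If $\theta\le1$, then $\Omega$ is the disc $|z-z_0|<R$.*

The condition $\theta<1$ holds for every policy law once $b$ is large enough, and for opposed policies whenever $b\ge2$.

### 4.4 Deterministic dynamics

For $b=1$ and opposed policies, the boundary of the disc reaches the endpoints of $[0,1]$ as $\gamma\to1$.

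**Theorem 5 (Loss of geometric convergence).** *Let $b=1$ and let the policies be opposed. There are universal $c,C>0$ such that, for all $n\ge1$:*

*(i) $\mathcal E^*_\gamma(n)\le Cn^4e^{-\pi\sqrt n}$ for every $\gamma\in(0,1]$, by a schedule that does not depend on $\gamma$;*

*(ii) $\mathcal E^*_\gamma(n)\ge cn^{-1/4}e^{-\pi\sqrt n}$ if $0\le1-\gamma\le e^{-3\pi\sqrt n}$;*

*(iii) $\mathcal E_\gamma(\nu_n^{\rm GL})\ge cn^{-2}$ if $0\le1-\gamma\le1/(16n^2)$.*

On this family, accuracy $\epsilon$ at every horizon takes $(1+o(1))\pi^{-2}\log^2(1/\epsilon)$ optimally placed nodes. Gauss–Legendre needs at least a constant times $\epsilon^{-1/2}$.

## 5 Examples

**Opposed policies.** Here $\Omega$ is the disc $|2z-1|^2<1/k$, with $k=\gamma^2/(b+1-\gamma^2)$. Under (R), Gauss–Legendre has factor $(1-\sqrt{1-k})/(1+\sqrt{1-k})$ and is strictly suboptimal.

Table 1: **Asymptotic error factor per node for opposed policies.** Entries are evaluations of the closed forms. The earlier guarantee is the discounted case of Corollary 6 in Anonymous (2027).

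| $b$ | $\gamma$ | Earlier guarantee | Gauss–Legendre | Best schedule |
|---|---|---|---|---|
| 2 | 0.99 | 0.990 | 0.164 | 0.130 |
| 2 | 1 | – | 0.172 | 0.134 |
| 1 | 0.99 | 0.990 | 0.670 | 0.394 |
| 1 | 0.9999 | 0.9999 | 0.961 | 0.608 |

**Rare disagreement.** Fix $b$ and $\gamma<1$, and let deterministic policies disagree with probability $\varepsilon$. For small $\varepsilon$, $\Omega$ is exactly the ellipse $|z|+|1-z|<1+(1-\gamma)/(\gamma\varepsilon)$ (Appendix A.7). Gauss–Legendre then has the optimal exponent. This ellipse has size of order $1/\varepsilon$, whereas $R=O(\varepsilon^{-1/2})$, so second moments alone give the wrong answer.

**The earlier benchmark.** Anonymous (2027) uses a uniform learner, a Dirichlet$(1/2)$ expert and $A\in\{3,5\}$. At its middle branching value $b=5$, we have $\theta\le6/7$. The stationary Gauss–Legendre factors are then $0.0090$ and $0.0070$ (Appendix A.7), of the same order as the reported median $0.005$. This is only a consistency check, since those instances have at most 50 states.

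## 6 Conclusion and Limitations

On large Garnets under (R), the domain (3) determines the best geometric rate and whether Gauss–Legendre attains it. In the limit, knowing the realised MDP gives no advantage over knowing its law.

The order of limits matters. We hold $n$, $A$ and $b$ fixed as $d\to\infty$, and we give no rate in Proposition 1. The model excludes concentrated initial distributions and experts optimised for the sampled dynamics. The results concern exact coverage on a frozen path and do not address retraining or return.

## A Proofs and Technical Details

### A.1 Tree conventions

Identify a vertex $v$ of depth $|v|=t$ with its sequence of marks. Then $\mathbb E\sum_{|v|=t}f(v)=\int f\,d\Lambda^t$. Define
$$\Delta_tf:=\sum_{|v|=t}f(v)-\sum_{|v|=t-1}\int f(v,\tau)\,\Lambda(d\tau).$$
Given the first $t-1$ generations, this is a compensated Poisson sum. The map $\Delta_t:L^p(\Lambda^t)\to L^p(\mathbb P)$ has norm at most $2$ for $p=1$ and is an isometry for $p=2$. By Riesz–Thorin, its norm is at most $2$ in between. Applying it to $\prod_i\tau_i(z)$ gives
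$$\mathbb E|Z_t(z)-Z_{t-1}(z)|\le2N(z)^t,\qquad \mathbb E|Z_t(z)-Z_{t-1}(z)|^2=m_2(z)^t. \tag{5}$$

For a given schedule, put
$$f_t(\tau_1,\dots,\tau_t):=\gamma^t\int\prod_{i}\tau_i(\alpha)\,\sigma(d\alpha),\qquad D_t:=\Delta_tf_t,\qquad s_t:=\mathbb ED_t^2=\gamma^{2t}\iint q^t\,d\sigma\,d\sigma.$$
Then $X_T=\sum_{t\le T}D_t$ and $\mathbb E|X_T|\le2\mathcal E_\gamma(\nu)$. Replacing $\gamma$ by $r\gamma$, with $r<1$, replaces $X_T$ by the convex combination $(1-r)\sum_{t<T}r^tX_t+r^TX_T$. Hence $\mathcal E_\gamma(\nu)$ is nondecreasing in $\gamma$.

### A.2 The large-state limit

Let $I=[0,1]$ under (R). In the remaining case of Proposition 1, let $I$ be a compact subinterval of $(0,1)$. In both cases $\max_I\gamma^2m_2<1$.

**Lemma 1 (Stationary truncation).** *In the cases of Proposition 1 with $\gamma=1$, for every $\epsilon>0$,*
$$\lim_{T\to\infty}\limsup_{d\to\infty}\mathbb P\Big(\sup_{\alpha\in I}\|\rho_\alpha-\mu_{\alpha,T}\|_1>\epsilon\Big)=0.$$

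*Proof.* We use the following case of Theorem 1 of Bordenave et al. (2019). Take $d\times d$ stochastic matrices with boundedly many nonzero entries per row, and permute the entries of each row uniformly and independently. Suppose the limiting upper fraction of rows with an entry above $1-\delta$ tends to zero with $\delta$. Then, for some $C$ and with probability tending to one, the stationary distribution is unique and every row of the $\lceil C\log d\rceil$-th power is within $1/4$ of it in total variation.

For fixed $\alpha\in I$, this applies to $P_\alpha$ after conditioning on the multiset of entries in each row. Indeed, the rows are independent and each has exchangeable entries. Two slots of a state share a destination with probability $O(1/d)$, and $\tau(\alpha)<1$ almost surely.

For $\beta$ in a neighbourhood of $\alpha$ in $I$, we have $P_\beta\ge(1-\delta)P_\alpha$ entrywise. With $t=\lceil C\log d\rceil$ and $\delta$ small, any two rows of $P_\beta^t$ thus overlap in mass at least $\frac12(1-\delta)^t\ge d^{-1/20}$. Cover $I$ by finitely many such neighbourhoods and set $t_*=\lceil d^{1/10}\rceil$. Dobrushin contraction gives $\sup_I\|\rho_\beta-\mu_{\beta,t_*}\|_1\to0$ in probability.

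We next show that, uniformly for $s,t\le t_*$ and $\alpha,\beta\in[0,1]$,
$$d\,\mathbb E\langle\mu_{\alpha,s},\mu_{\beta,t}\rangle=\sum_{j=0}^{\min(s,t)}q(\alpha,\beta)^j+O(t_*^4/d). \tag{6}$$
The expectation is the probability that two walks in the same MDP, of lengths $s$ and $t$, end at the same state. Generate them in turn, drawing each slot's destination at its first use. Call a draw, including the draw of a starting state, a *coincidence* if it returns a state already seen. Two or more coincidences have probability $O(t_*^4/d^2)$.

With at most one coincidence, the walks end together exactly when the following holds for some $j\le\min(s,t)$. The first walk is self-avoiding. The second visits new states until it meets the first, at a point $j$ steps before the end of both, and then takes the same $j$ slots. Marks are independent of destinations and across states, so this event has probability $d^{-1}q(\alpha,\beta)^j(1+O(t_*^2/d))$. This proves (6).

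Let $F(\alpha)=\sqrt d\,(\mu_{\alpha,t_*}-\mu_{\alpha,T})$. By (6), $\mathbb E\langle F(\alpha),F(\beta)\rangle=\sum_{T<j\le t_*}q^j+O(t_*^4/d)$. The remainder is a polynomial of degree at most $t_*$ in each variable. By Markov's polynomial inequality, its mixed derivative is $O(t_*^8/d)=o(1)$. With $\bar q=\max_Im_2<1$,
$$\mathbb E\sup_I\|F\|_2^2\le C_I\int_I\mathbb E\big(\|F\|_2^2+\|F'\|_2^2\big)\le C\sum_{j>T}j^2\bar q^{\,j-2}+o(1).$$
Finally, $\|\mu_{\alpha,t_*}-\mu_{\alpha,T}\|_1\le\|F(\alpha)\|_2$. □

*Proof of Proposition 1.* First replace $\rho_\alpha$ by $\rho_{\alpha,T}:=(1-\gamma)\sum_{t<T}\gamma^t\mu_{\alpha,t}+\gamma^T\mu_{\alpha,T}$. The quantity $d\,\mu_{\alpha,t}(s)$ is the sum of the products of marks over slot paths of length $t$ ending at $s$.

Explore these paths backwards from two fixed states. While boundedly many states have been found, each undiscovered state points to the current state through exactly one slot, with mark in a set $B$, with probability $(1+O(1/d))\Lambda(B)/d$. Repeated slots and additional edges between discovered states have total probability $O(1/d)$. The two depth-$T$ neighbourhoods therefore converge in law to independent copies of the tree.

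Thus the variables $\xi_s:=d\,|\int\rho_{\alpha,T}(s)\,d\sigma|$ converge, in pairs, to independent copies of $|X_T|$. They are dominated by $d\int\rho_{\alpha,T}(s)\,d(\nu+\lambda)$. These nonnegative variables converge in law and have mean $2$ both before and after the limit, so they are uniformly integrable. Truncation and Chebyshev's inequality give $d^{-1}\sum_s\xi_s\to\mathbb E|X_T|$ in probability.

Since $\|\partial_\alpha\rho_{\alpha,T}\|_1\le2T$, the average $d^{-1}\sum_s\xi_s$ is $2T$-Lipschitz in $\nu$ for the Wasserstein-1 metric. The space of schedules is compact, so the convergence is uniform in $\nu$.

It remains to let $T\to\infty$. On the tree, (5) controls the truncation uniformly on $I$. On the MDP, use $\|\rho_\alpha-\rho_{\alpha,T}\|_1\le2\gamma^T$ if $\gamma<1$, and Lemma 1 otherwise. When $I\ne[0,1]$, the part of $\lambda$ outside $I$ contributes $O(\lambda(I^c))$, which is made arbitrarily small by enlarging $I$. □

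### A.3 Reduction to analytic integration

**Geometry.** Each $m_p^{1/p}$ is convex. The function $N$ is continuous and tends to infinity with $|z|$. Under (R), the convex set $\{\gamma m_p^{1/p}<1\}$ contains $[0,1]$ unless $p=\gamma=1$. That exception can be dropped: $m_1(z)\le1$ forces $\tau(z)\ge0$ almost everywhere, and then $m_2(z)\le2/(b+1)<1$.

By convexity, any point with $\gamma N\le1$ enters $\Omega$ when moved towards $1/2$. Hence $\Omega$ is star-shaped, $\overline\Omega=\{\gamma N\le1\}$, and $\overline{\Omega^r}\subset\Omega\subset\overline\Omega\subset\Omega^{r'}$.

The next lemma combines the Cauchy–Schwarz step of Fefferman's $H^1$–BMO inequality with the standard spine decomposition of a branching process.

**Lemma 2 (Testing one generation).** *Let $h$ be a bounded complex function of $t$ marks. Suppose $\int|h|^2\,\Lambda(d\tau_{j+1})\cdots\Lambda(d\tau_t)\le M^2$ for all $0\le j\le t$ and all $\tau_1,\dots,\tau_j$. Then*
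$$\Big|\int f_th\,d\Lambda^t\Big|\le12M\sqrt{t+1}\;\mathcal E_\gamma(\nu).$$

*Proof.* Given the first $t-1$ generations, resample generation $t$ to obtain $D_t'$. The difference $D_t-D_t'$ is a sum of $f_t$ over the union of the two Poisson processes, with independent uniform signs. Khintchine's inequality gives
$$\mathbb E\Big(\sum_{|v|=t}f_t(v)^2\Big)^{1/2}\le\sqrt2\,\mathbb E|D_t-D_t'|\le2\sqrt2\,\mathbb E|X_t-X_{t-1}|\le12\,\mathcal E_\gamma(\nu).$$
Let $U=\sum_{|w|=t}|h(w)|^2$. By Cauchy–Schwarz, the left side is at least $\mathbb E\sum_{|v|=t}|f_th|(v)\,U^{-1/2}$, where $0/0=0$.

Applying Mecke's formula in each generation rewrites this as $\int|f_th|\;\mathbb E^{\boldsymbol\tau}[U^{-1/2}]\,d\Lambda^t(\boldsymbol\tau)$. Under $\mathbb E^{\boldsymbol\tau}$, the tree is a path with marks $\tau_1,\dots,\tau_t$, with an independent Poisson tree rooted at each of its $t+1$ vertices. The tree rooted at depth $j$ contributes the $j$-th integral in the hypothesis to $\mathbb E^{\boldsymbol\tau}U$. So $\mathbb E^{\boldsymbol\tau}U\le(t+1)M^2$, and Jensen's inequality finishes the proof. □

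**Lemma 3 (Recovering a pole).** *Assume (R). Every $z\notin\overline\Omega$ has a neighbourhood on which $|\int(w-\alpha)^{-1}\sigma(d\alpha)|\le C_z\,\mathcal E_\gamma(\nu)$ for all schedules $\nu$.*

*Proof.* For a block of $\ell$ marks, let $L=\gamma^\ell\prod_{i\le\ell}\tau_i(z)$ and $J_\ell=\int\min(|L|,|L|^2)\,d\Lambda^\ell$. We first show that $J_\ell\to\infty$.

Let $p$ minimise $\varphi(p)=\gamma^pm_p(z)$ on $[1,2]$, so that $\varphi(p)>1$. Draw marks independently from the probability measure $|\gamma\tau(z)|^p\Lambda/\varphi(p)$. Then $Y=\log|L|$ is a sum of $\ell$ integrable i.i.d. terms of mean $\varphi'(p)/\varphi(p)$, and
$$J_\ell=\varphi(p)^\ell\;\widetilde{\mathbb E}\exp\min\{(1-p)Y,(2-p)Y\}.$$
The mean is zero if $1<p<2$, nonnegative if $p=1$, and nonpositive if $p=2$. In each case the minimum is $o(\ell)$ in probability. Hence $J_\ell\ge\varphi(p)^\ell e^{-o(\ell)}\to\infty$.

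Fix $\ell$ with $J_\ell>1$, and define
$$h:=\frac{\overline L}{\sqrt{J_\ell}\,\max(1,|L|)},\qquad \psi(w):=\gamma^\ell\int h\prod_{i\le\ell}\tau_i(w)\,d\Lambda^\ell.$$
Then $|h|\le1$ and $\int|h|^2d\Lambda^\ell\le1$. The polynomial $\psi$ has degree at most $\ell$ and satisfies $\psi(z)=\sqrt{J_\ell}>1$. On $[0,1]$ the marks are nonnegative and integrate to one, so $|\psi|\le1$ there.

The functions $\tau(0)$ and $\tau(1)$ are distinct and both have integral one, so they are linearly independent. Some linear combination $g$ of them therefore satisfies $\gamma\int g\,\tau(\alpha)\,d\Lambda=\alpha$.

For $0\le i<\ell$ and $j\ge0$, apply Lemma 2 to $g^{\otimes i}\otimes h^{\otimes j}$, with $t=i+\ell j$. Its hypothesis holds with $M$ independent of $j$. A block $h$ that is wholly fixed or wholly integrated contributes at most $1$, and at most one block is partly integrated, contributing at most $(Ab)^\ell$. Hence
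$$\Big|\int\alpha^i\psi(\alpha)^j\,d\sigma\Big|\le C\sqrt{j+1}\;\mathcal E_\gamma(\nu). \tag{7}$$
For $w$ near $z$ we have $|\psi(w)|\ge1+\delta$ for some $\delta>0$, and on $[0,1]$,
$$\frac1{w-\alpha}=\frac{\psi(w)-\psi(\alpha)}{w-\alpha}\sum_{j\ge0}\frac{\psi(\alpha)^j}{\psi(w)^{j+1}}.$$
The first factor is a polynomial in $\alpha$ of degree below $\ell$, with locally bounded coefficients. Integrate term by term and use (7). □

*Proof of Theorem 2.* Choose a cycle in $\Omega^{r'}\setminus\overline\Omega$ that winds once around $\overline\Omega$. By compactness, Lemma 3 holds along it with one constant. For $g$ holomorphic on $\Omega^{r'}$, Cauchy's formula gives
$$\int g\,d\sigma=\frac1{2\pi i}\oint g(w)\int\frac{\sigma(d\alpha)}{w-\alpha}\,dw,$$
which proves the lower bound.

By (5), $W(z):=1+\sum_{t\ge1}\gamma^t(Z_t(z)-Z_{t-1}(z))$ converges in $L^1$, locally uniformly on $\Omega$, and $\mathbb E|W(z)|\le2/(1-\gamma N(z))$. Put $X=\int W\,d\sigma$. The function
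$$g(z):=\mathbb E[\operatorname{sgn}(X)W(z)]\quad\text{satisfies}\quad\int g\,d\sigma=\mathbb E|X|=2\mathcal E_\gamma(\nu). \tag{8}$$
It is holomorphic, and bounded on $\Omega^r$ independently of $\nu$. This proves the upper bound. □

### A.4 Optimal exponents

*Proof of Theorem 3.* We follow Bakhvalov (1967). For $G=\Omega^r$ with $r$ near one, define $\varrho=\varrho_*(G)$ as in (4). Schwarz's map sends the unit disc onto the standard Bernstein ellipse of parameter $\varrho$, and $[-\sqrt k,\sqrt k]$ onto $[-1,1]$. Let $\phi$ be its composition with the Riemann map of $G$.

Pull back the $n$-point Gauss rule for the measure $\phi_*\lambda$. This is a schedule, and it integrates polynomials in $\phi$ of degree at most $2n-1$ exactly. Chebyshev truncation gives $e(\nu;G)\le4\varrho^{1-2n}/(\varrho-1)$.

Conversely, given any $n$ nodes $\alpha_i$, normalise $Q(x)=\prod_i(x-\phi(\alpha_i))^2$ to have maximum one on $[-1,1]$. Bernstein's growth inequality gives $|Q\circ\phi|\le\varrho^{2n}$ on $G$. Markov's polynomial inequality gives $Q\ge1/2$ on an interval of length $1/(8n^2)$. Since $Q\circ\phi$ is nonnegative on $[0,1]$ and vanishes at the nodes, $e(\nu;G)\ge c_Gn^{-2}\varrho^{-2n}$.

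The number $\varrho_*(G)$ is a continuous, strictly decreasing function of the hyperbolic distance between $0$ and $1$ in $G$. For $G=\Omega^r$, that distance equals the distance between $\frac12\pm\frac1{2r}$ in $\Omega$, so it is continuous in $r$. Letting $r,r'\to1$ in Theorem 2 gives the first limit. The comparison with $\varrho_{\rm GL}$ and its equality case follow from the Schwarz–Pick lemma, since $\varrho_*(\mathcal B_\varrho)=\varrho$.

For Gauss–Legendre, Theorem 2 and Chebyshev truncation give the upper bound. For the lower bound, take a common boundary point of $\Omega$ and $\mathcal B_{\varrho_{\rm GL}}$ and move it slightly away from $1/2$. This gives $z\notin\overline\Omega$ on $\partial\mathcal B_\varrho$, with $\varrho$ arbitrarily close to $\varrho_{\rm GL}$. Let $p_n$ be the shifted Legendre polynomial. Exactness in degree $2n-1$ gives
$$\int\frac{d(\lambda-\nu_n^{\rm GL})}{z-\alpha}=\frac1{p_n(z)^2}\int_0^1\frac{p_n(\alpha)^2}{z-\alpha}\,d\alpha.$$
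The values $1/(z-\alpha)$ form a compact subset of an open half-plane with $0$ on its boundary. The last integral therefore has modulus at least $c_z/(2n+1)$. Now use $|p_n(z)|\le\varrho^n$ and Lemma 3. □

### A.5 Fourth moments

*Proof of Theorem 4.* The upper bound is $\mathbb E|X_T|\le(\sum_ts_t)^{1/2}$.

For the lower bound we use Bonami's tensorisation argument. If $F$ is a Hilbert-space-valued function of $j$ marks, linear in each, then
$$\int\|F\|^4d\Lambda^j\le\theta^j\Big(\int\|F\|^2d\Lambda^j\Big)^2. \tag{9}$$
For $j=1$, expand in a real orthonormal basis and use $\|\sum_iF_i^2\|_2\le\sum_i\|F_i\|_4^2$. For the induction, apply this in the last mark, then treat $F$ as an $L^2(\Lambda)$-valued function of the others.

Put $S_T=\sum_{j=0}^T\theta^j$. The conditional variance of $D_t$ is $V_t=\sum_{|v|=t-1}\int f_t(v,\tau)^2\,d\Lambda$. Group pairs of vertices by the depth $j$ of their last common ancestor. Since $f_t$ is linear in each mark, (9) gives
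$$\mathbb EV_t^2=\sum_{j=0}^{t-1}\int\Big(\int f_t^2\,d\Lambda^{t-j}\Big)^2d\Lambda^j\le S_{t-1}s_t^2.$$
The fourth moment of a compensated Poisson sum gives $\mathbb ED_t^4=3\mathbb EV_t^2+\int f_t^4\,d\Lambda^t\le3S_ts_t^2$. Rosenthal's martingale inequality (Hall & Heyde, 1980, Theorem 2.12), followed by Minkowski's inequality, yields
$$\mathbb EX_T^4\le C\Big(\mathbb E\Big(\sum_{t\le T}V_t\Big)^2+\sum_{t\le T}\mathbb ED_t^4\Big)\le4CS_T(\mathbb EX_T^2)^2.$$
By Hölder's inequality, $(\mathbb EX_T^2)^3\le(\mathbb E|X_T|)^2\,\mathbb EX_T^4$. Thus, with a universal constant,
$$\sum_{t\le T}s_t\le C'S_T\,\mathcal E_\gamma(\nu)^2. \tag{10}$$
For $r<1$, multiply by $(1-r^2)r^{2T}$ and sum over $T\ge0$. This gives $H_{r\gamma}(\nu)^2\le C'\mathcal E_\gamma(\nu)^2/(1-\theta r^2)$. For $r=1$, let $T\to\infty$ in (10).

If $\theta\le1$, then (9) gives $\|\tau(z)\|_4\le\|\tau(z)\|_2$. Interpolation implies $\|\tau(z)\|_2\le\|\tau(z)\|_p$ for $1\le p\le2$. Hence $N(z)^2=m_2(z)=q_0+q_1|z-z_0|^2$, and $\Omega$ is the stated disc. □

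### A.6 Deterministic dynamics

Here $\Lambda$ has unit atoms at the marks $z$ and $1-z$, and $\theta=1$. Put $x=2\alpha-1$ and $\sigma_j=\int x^j\,d\sigma$. Then $s_t=\gamma^{2t}2^{-t}\sum_j\binom tj\sigma_j^2$. Since $\sum_{t=j}^{2j}\binom tj2^{-t}=1$, inequality (10) with $T=2J$ gives
$$\sum_{j\le J}\sigma_j^2\le CJ\,\mathcal E_\gamma(\nu)^2\qquad\text{whenever }1-\gamma\le\frac1{2J}. \tag{11}$$
We use Blaschke products as in Newman (1979) and Andersson (1980), together with the identity $\int_{\mathbb R}-\log\tanh^2(t/2)\,dt=\pi^2$.

*Proof of Theorem 5(ii).* Let $L=\pi\sqrt n$ and $\eta=\tanh(L/2)$. For nodes $x_1,\dots,x_n$, put
$$B(y)=\prod_i\Big(\frac{y-\eta x_i}{1-\eta x_iy}\Big)^2=\sum_jB_jy^j.$$
This function covers the unit disc $2n$ times, so the area formula gives $\sum_jjB_j^2=2n$. Under $y=\tanh(t/2)$, each squared factor becomes a translate of $\tanh^2(t/2)$. Jensen's inequality on $[-L,L]$ gives
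$$\int B(\eta x)\,d\lambda\ge\frac14\int_{-L}^LB(\tanh(t/2))\,e^{-|t|}\,dt\ge\frac L2\exp\Big(-\frac L2-\frac{\pi^2n}{2L}\Big)=\frac L2e^{-L}.$$
The function $B(\eta x)$ vanishes at the nodes and $\sigma_0=0$. Cauchy–Schwarz therefore gives
$$\frac{\pi^2}8e^{-2L}\le\sum_{j\ge1}\frac{\eta^{2j}\sigma_j^2}j.$$
Let $J=\lceil e^{2L}\rceil$, so that $1-\gamma\le e^{-3L}\le1/(2J)$. Applying (11) to dyadic blocks bounds the terms with $j\le J$ by $CL\,\mathcal E_\gamma(\nu)^2$. Since $|\sigma_j|\le2$ and $1-\eta\ge e^{-L}$, the remaining terms sum to at most $4\exp(-2e^L)$. This is less than half of the left side, so $\mathcal E_\gamma(\nu)\ge cL^{-1/2}e^{-L}$. □

*Proof of Theorem 5(iii).* Markov's inequality for the Legendre polynomial shows that all nodes satisfy $|x|\le1-n^{-2}$. Gauss–Legendre does not overestimate even moments, because their $2n$-th derivatives are nonnegative. For $n^2\le i\le2n^2$, it follows that
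$$\int x^{4i}\,d\nu_n^{\rm GL}\le\frac{e^{-2}}{2i+1}\le\frac1{2(4i+1)}.$$
Hence $|\sigma_{4i}|\ge cn^{-2}$ for these $i$. Apply (11) with $J=8n^2$. □

For part (i), monotonicity in $\gamma$ lets us take $\gamma=1$. By (5), $W=\lim_tZ_t$ exists in $L^2$ and is holomorphic on $\{m_2<1\}$. In the coordinate $\zeta=\log(z/(1-z))$, this set is the strip $|\operatorname{Im}\zeta|<\pi/2$.

**Lemma 4 (First moment in the strip).** *On this strip, $\mathbb E|W(z)|\le3/\cos(\operatorname{Im}\zeta)$.*

*Proof.* By symmetry, assume $|z|\le|1-z|$, so that $|1-z|\ge1/2$. With $u=\cos(\operatorname{Im}\zeta)$,
$$1-|1-z|^2\ge1-m_2(z)=2|z||1-z|u\ge|z|u.$$
Let $\mathcal C$ be the subtree reached from the root using only the mark $1-z$. Its generation sizes $C_t$ form a critical Poisson branching process, and
$$\mathbb E[Z_t\mid\mathcal C]=z\sum_{j<t}(1-z)^jC_j+(1-z)^tC_t.$$
Hence $Y=\mathbb E[W\mid\mathcal C]$ satisfies $\mathbb E|Y|\le|z|/(1-|1-z|)\le2/u$.

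The displayed sequence has orthogonal increments $(1-z)^t(C_t-C_{t-1})$, so $\mathbb E|Y|^2=1/(1-|1-z|^2)$. Since $\mathbb E|W|^2=1/(1-m_2)$,
$$\mathbb E|W-Y|^2=\frac{|z|^2}{(1-m_2)(1-|1-z|^2)}\le u^{-2}.$$
Adding the two bounds proves the lemma. □

*Proof of Theorem 5(i).* We may assume $n\ge5$. Let $L=\pi\sqrt{n-1}$, $\xi=\zeta/(1-1/L)$ and $y=\tanh(\xi/2)$. For schedules supported in $(0,1)$, identity (8) remains valid by dominated convergence. Its function $g$ satisfies $|g|\le1$ on $(0,1)$ and, by Lemma 4, $|g|\le3L$ for $|y|<1$.

Let $\lambda'$ be $\lambda$ conditioned on $|\xi|\le L$. Replacing $\lambda$ by $\lambda'$ changes $\int g$ by $O(e^{-L})$. Under $\lambda'$, the density of $\xi$ is at most $Ce^{-|\xi|}$.

The density $\omega(t)=(L-|t|)_+/\pi^2$ has mass $n-1$. Place $\xi_i$ where its cumulative mass is $i-\frac12$, and let $y_i=\tanh(\xi_i/2)$. Define
$$B=\prod_{i<n}\Big(\frac{y-y_i}{1-y_iy}\Big)^2,\qquad G(t)=\min\{-\log\tanh^2(t/2),\,2\log n\}.$$
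The function $G$ has total variation $4\log n$, integral $\pi^2-O(1/n)$, and $\int|t|G(t)\,dt=O(1)$. The counting function of the $\xi_i$ is within $1/2$ of the cumulative mass of $\omega$. Integration by parts and the Lipschitz continuity of $\omega$ give, for $|\xi|\le L$,
$$-\log B\ge\int G(\xi-t)\,\omega(t)\,dt-2\log n\ge L-|\xi|-2\log n-C.$$
Consequently $\int B\,d\lambda'\le CLn^2e^{-L}$.

Put $Q(y)=\prod_{i<n}(1-y_iy)$. Take the $n$-point Gauss rule in $y$ for the measure $Q^{-2}\lambda'$, and multiply each weight by $Q^2$ at its node. The resulting positive measure $\nu$ is supported in $|\xi|\le L$. It agrees with $\lambda'$ on $\mathcal V=\{P/Q^2:\deg P\le2n-1\}$. This space contains $1$ and $B$, so $\nu$ is a schedule and $\int B\,d\nu=\int B\,d\lambda'$.

Hermite's interpolation formula provides $\tilde g\in\mathcal V$ with
$$g(y)-\tilde g(y)=\frac{B(y)}{2\pi i}\oint\frac{g(w)\,dw}{B(w)(w-y)}.$$
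Let the contour tend to the unit circle, where $|B|=1$. For real $|\xi|\le L$, this gives
$$|g-\tilde g|\le CL\,B\log\frac e{1-|y|}\le CL^2B.$$
Hence $|\int g\,d(\nu-\lambda')|\le CL^3n^2e^{-L}\le C'n^4e^{-\pi\sqrt n}$, and (8) completes the proof. □

### A.7 Calculations for the examples

**Rare disagreement.** Put $S=1+(1-\gamma)/(\gamma\varepsilon)$ and $w=\gamma\varepsilon S\in[1-\gamma,1]$. The set $\{\gamma m_1<1\}$ is the ellipse $|z|+|1-z|<S$. Outside it, $|z|^p+|1-z|^p\ge S(S/2)^{p-1}$. The prefactor in (1) is at least $b^{1-p}$ by Jensen's inequality. The weighted AM–GM inequality then gives
$$\gamma^pm_p(z)\ge(\gamma/b)^{p-1}\big(1-w+w(S/2)^{p-1}\big)\ge\big((\gamma/b)(S/2)^w\big)^{p-1}.$$
This is at least one for all $p\in[1,2]$ once $(S/2)^{1-\gamma}\ge b/\gamma$, which holds for small $\varepsilon$.

**The earlier benchmark.** Let $Y$ be a standardised Beta$(\frac12,\frac{A-1}2)$ variable. Then
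$$A\theta_\pi=\max_{u^2+v^2=1}\mathbb E(u+vY)^4\le1+1.3\,|\mathbb EY^3|+\mathbb EY^4.$$
The pair $(\mathbb EY^3,\mathbb EY^4)$ is positive and at most $(0.64,2.15)$ for $A=3$ and $(1.25,3.82)$ for $A=5$. Thus $\theta_\pi\le4/3$, and $\theta\le6/7$ at $b=5$.

At $\gamma=1$, the disc has centre $0$ and
$$R^2=\frac{(A+2)(A(b+1)-2)}{4(A-1)},$$
which equals $10$ and $49/4$ in the two cases. The largest inscribed Bernstein ellipse has $\varrho_{\rm GL}=(\sqrt R+\sqrt{R-1})^2$, giving the stated factors.
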